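# Solvability of Perturbed Generalized Variational Inequalities: How Much Stable Quasimonotonicity Is Needed?

Claude

*Autonomous unpublished manuscript*

We study generalized variational inequalities in reflexive Banach spaces when the mapping and the constraint set are perturbed together. The mapping $F$ is defined on an open convex set, and $F-u$ is quasimonotone for $u\in U\cup\{0\}$. Under a recession condition and suitable assumptions on $F$ and $U$, we prove solvability for perturbations of any size along the interior of the barrier cone, combined with bounded enlargements of the set and with strongly continuous terms that are small far from the origin. The bound on the solutions does not depend on the size of the directional term. For single-valued hemicontinuous mappings in infinite dimensions, $U$ guarantees this conclusion exactly when it contains two linearly independent vectors or is dense in a line through the origin. For set-valued upper demicontinuous mappings in an infinite dimensional Hilbert space, an absolutely convex $U$ guarantees it exactly when $U$ is unbounded or is norming on a closed subspace of finite codimension.

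## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$, let $\Omega\subset X$ be open and convex, and let $K\subset\Omega$ be nonempty, closed, and convex. The values of $F:\Omega\to2^{X^*}$ are always assumed nonempty, weakly compact, and convex. The *generalized variational inequality* $\mathrm{GVIP}(F,K)$ asks for $x\in K$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle\ge0,\quad\forall y\in K.\tag{1}$$

Its solution set is written $S(F,K)$.

Facchinei and Pang [1, Corollary 5.5.12] showed that a coercive problem in $\mathbb R^n$ stays solvable under small perturbations of the mapping. As reported in [2], Li and He [3] treated set-valued mappings and directional perturbations in $\mathbb R^n$, and Li and Sun [4] passed to infinite dimensions. Stability for pseudomonotone mappings was studied by He [5] and by Fan and Zhong [6]. Luo [2] perturbed the mapping and the set simultaneously. Her Theorem 9 concerns $F-\varepsilon q$, where $F$ is stably quasimonotone and $q$ is interior to the barrier cone of $K$. It asserts that for small $\varepsilon$ solutions exist on a directionally enlarged set and have norm at most $1/\varepsilon$.

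Stable quasimonotonicity enters because the existence theorem of Aussel and Hadjisavvas [7] is applied to the perturbed mapping, which must therefore be quasimonotone. This is a severe requirement. Quasimonotonicity of the translates along one whole line already forces monotonicity under mild assumptions, by Hadjisavvas [8]; see also [9]. Stability with respect to smaller sets of translates appears in [10, 11].

We ask how many translates are really needed, and obtain the following answers.

- For single-valued hemicontinuous $F$, it suffices that $F$, $F-u_1$, and $F-u_2$ be quasimonotone for one linearly independent pair $u_1,u_2$, which may be arbitrarily small and unrelated to $q$. Under a recession condition, the problem is then solvable for every $\varepsilon>0$ and every bounded enlargement of $K$ in $\Omega$, with a bound independent of $\varepsilon$. Nonmonotone nonlinear terms may be added (Theorem 11).
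- In every infinite dimensional reflexive space, we determine all sets of translates that suffice for single-valued hemicontinuous mappings (Theorem 14).
- For upper demicontinuous set-valued mappings, any ball of translates suffices. In infinite dimensional Hilbert space no compact set does, and we determine all absolutely convex sets that do (Theorem 15).

Both theorems of [2] need correction, as explained in Remarks 9 and 12, and we do not use them.

Section 2 proves solvability on bounded sets. Section 3 contains the perturbation theorems and their converses, and Section 4 concludes.

## 2. Notations and Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence, $\overline{\mathbb B}$ for the closed unit ball, $\mathbb B(0,R)$ for the open ball of radius $R$, and $K_r=K\cap r\overline{\mathbb B}$. Put

$$\operatorname{barr}K=\Big\{q\in X^*:\sup_{x\in K}\langle q,x\rangle<\infty\Big\},\qquad K_\infty=\{d\in X:K+\mathbb R_+d\subset K\},$$

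$$F(K)^-=\{d\in X:\langle w^*,d\rangle\le0\ \ \forall w\in K,\ w^*\in F(w)\},\qquad\sigma_F(x,v)=\max_{x^*\in F(x)}\langle x^*,v\rangle.$$

For $V\subset X^*$ let $p_V(v)=\sup_{u\in V\cup\{0\}}|\langle u,v\rangle|$. A bounded set $V$ is *essentially norming* if $p_V\ge\kappa\|\cdot\|$ on some closed subspace of finite codimension, for some $\kappa>0$. *Absolutely convex* means nonempty, convex, and symmetric about $0$.

**Definition 1.** The mapping $F$ is

(i) *monotone* if $\langle y^*-x^*,y-x\rangle\ge0$ for all $x^*\in F(x)$ and $y^*\in F(y)$;

(ii) *quasimonotone* if, for all such pairs, $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$;

(iii) *$U$-stable* (stably quasimonotone with respect to $U\subset X^*$) if $F-u$ is quasimonotone for every $u\in U\cup\{0\}$;

(iv) *upper demicontinuous* if it is upper semicontinuous from the norm to the weak topology, and *upper hemicontinuous* if this holds on each line segment.

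A single-valued mapping is *strongly continuous* if it is weak-to-norm continuous on bounded sets.

Thus $F$ is $U$-stable exactly when there are no $x^*\in F(x)$, $y^*\in F(y)$, and $u\in U\cup\{0\}$ with

$$\langle y^*,y-x\rangle<\langle u,y-x\rangle<\langle x^*,y-x\rangle.\tag{2}$$

If $F$ is upper demicontinuous, each $\sigma_F(\cdot,v)$ is upper semicontinuous, so $F$ is locally bounded by the uniform boundedness principle.

The next two lemmas are standard.

**Lemma 2.** *Let $q\in\operatorname{int}(\operatorname{barr}K)$ and $\ell=-\langle q,\cdot\rangle$. There are $\alpha,\beta>0$ with $\ell(x)\ge\alpha\|x\|-\beta$ on $K$.*

*Proof.* The support function of $K$ is convex, lower semicontinuous, and finite near $q$. It is therefore bounded by some $\beta>0$ on a closed ball of some radius $\alpha$ about $q$. Hence $\langle q,x\rangle+\alpha\|x\|\le\beta$ on $K$. $\square$

**Lemma 3** (see [12, 13]). *(i) Let $A\subset X$ be finite and nonempty, and let $G(w)$, $w\in A$, be closed subsets of $\operatorname{co}A$. If $\operatorname{co}A'\subset\bigcup_{w\in A'}G(w)$ for every $A'\subset A$, then the sets $G(w)$ have a common point.*

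*(ii) If $Q\subset X^*$ is weakly compact and convex and $D\subset X$ is convex, both nonempty, then*
$$\max_{f\in Q}\inf_{v\in D}\langle f,v\rangle=\inf_{v\in D}\max_{f\in Q}\langle f,v\rangle.$$

The following property combines Minty's test-point argument with pseudomonotonicity in the sense of Brezis [14] and Browder and Hess [15].

**Definition 4.** $F$ has *property (P)* if

$$\limsup_{s\downarrow0}\frac1s\limsup_i\sigma_F(x_i,x+sv-x_i)\le\sigma_F(x,v),\quad\forall v\in X,\tag{3}$$

for every bounded net $(x_i)$ in $\Omega$ such that $x_i\rightharpoonup x\in\Omega$ and $\|x_i-x\|$ converges.

**Proposition 5.** *Each of the following hypotheses implies (P).*

*(H1) $F$ is single-valued, hemicontinuous, and $U$-stable, and $U$ contains two linearly independent vectors.*

*(H2) $F$ is upper hemicontinuous and $U$-stable, and $U$ contains a translate of a set $V$ that is either a dense subset of a one-dimensional subspace or an unbounded absolutely convex set.*

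*(H3) $F$ is upper demicontinuous and $U$-stable, and $U$ contains a translate of a bounded, absolutely convex, essentially norming set $V$. This holds, for example, when $U$ has an interior point.*

*(H4) $F$ has norm-compact values and is weak-to-norm upper semicontinuous on bounded sets.*

*Moreover, a sum of two mappings with (P) has (P).*

*Proof.* Fix $(x_i)$, $x$, and $v$ as in Definition 4.

(H1) The set $U\cup\{0\}$ is not contained in the line $F(x)+\mathbb Ra$ for any $a$. So it contains $u_1,u_2$ for which $a_j=F(x)-u_j$, $j=1,2$, are linearly independent. Given $\eta>0$, we can therefore write

$$v=v_1+v_2,\qquad\langle a_1,v_1\rangle=\langle a_2,v_2\rangle=-\eta.$$

Put $y_j=x+2sv_j$. For all small $s>0$ we have $y_j\in\Omega$ and, by hemicontinuity, $\langle F(y_j)-u_j,y_j-x\rangle<0$. Hence $\langle F(y_j)-u_j,y_j-x_i\rangle<0$ eventually. Since (2) is excluded, eventually

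$$\langle F(x_i),y_j-x_i\rangle\le\langle u_j,y_j-x_i\rangle.$$

The right side tends to $2s\langle u_j,v_j\rangle=2s(\langle F(x),v_j\rangle+\eta)$. Averaging over $j=1,2$ gives

$$\limsup_i\langle F(x_i),x+sv-x_i\rangle\le s\big(\langle F(x),v\rangle+2\eta\big).$$

As $\eta$ is arbitrary, (3) follows.

(H2) We first show that $F$ is monotone; this is essentially the observation of [8, 9]. Since $V$ is unbounded, $Z=\{h:p_V(h)<\infty\}$ is a proper subspace. For $h\notin Z$ the set $\langle U,h\rangle$ is dense in $\mathbb R$. By (2), the monotonicity inequality holds for any two points whose difference is outside $Z$.

Suppose that $y,z\in\Omega$ and $z-y\in Z$. Choose $h\notin Z$ and, for small $s>0$, choose $m_s^*\in F(\frac12(y+z)+sh)$. Adding the monotonicity inequalities between this intermediate point and $y$, $z$ gives

$$\tfrac12\langle z^*-y^*,z-y\rangle+s\langle2m_s^*-y^*-z^*,h\rangle\ge0$$

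for $y^*\in F(y)$ and $z^*\in F(z)$. Upper hemicontinuity bounds $\langle m_s^*,h\rangle$ from above as $s\downarrow0$. Thus $F$ is monotone.

Now, for $y=x+sv\in\Omega$ and $y^*\in F(y)$,

$$\sigma_F(x_i,y-x_i)\le\langle y^*,y-x_i\rangle\to s\langle y^*,v\rangle\le s\,\sigma_F(x+sv,v).\tag{4}$$

Upper hemicontinuity yields (3).

(H3) Property (P) is unaffected by adding a constant to $F$, so we may assume that $F$ is $V$-stable. Let $\rho=\lim\|x_i-x\|$. If $\rho=0$, then (3) follows from local boundedness and the upper semicontinuity of $\sigma_F(\cdot,v)$.

Let $\rho>0$, and let $p_V\ge\kappa\|\cdot\|$ on the closed subspace $Y$ of finite codimension. Weak convergence gives $\operatorname{dist}(x_i-x,Y)\to0$, so $\liminf p_V(x_i-x)\ge\kappa\rho$. Put $y=x+sv$ and take $y^*\in F(y)$. By local boundedness, $s|\langle y^*,v\rangle|+sp_V(v)<\kappa\rho$ for all small $s>0$. For each such $s$, eventually

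$$|\langle y^*,y-x_i\rangle|<p_V(y-x_i).$$

Thus $\langle y^*,y-x_i\rangle$ is interior to the interval $\langle V,y-x_i\rangle$. If $\sigma_F(x_i,y-x_i)$ were larger than this number, some $u\in V$ would satisfy (2) at the pair $x_i,y$. Hence (4) holds eventually, and (3) follows.

(H4) Eventually $F(x_i)$ lies in any given norm neighborhood of $F(x)$, and $x_i-x$ tends to zero uniformly on the compact set $F(x)$. This gives (3).

The last assertion follows from $\sigma_{F+G}=\sigma_F+\sigma_G$. $\square$

Property (P) does not assume that $F$ is bounded on bounded sets. The uniform boundedness argument familiar from monotone operator theory provides a substitute.

**Lemma 6.** *Let $F$ have (P). Suppose that $x_n\rightharpoonup x\in\Omega$, $f_n\in F(x_n)$, $w_n\to x$, and $\limsup\langle f_n,x_n-w_n\rangle\le0$. Then, along a subsequence, $f_n\rightharpoonup f\in F(x)$ and $\langle f_n,x_n-x\rangle\to0$.*

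*Proof.* We may assume that $\|x_n-x\|$ converges. Put $e_n=\langle f_n,x_n-x\rangle$. By (3), for each $v$ there is $s>0$ with $\sup_n(s\langle f_n,v\rangle-e_n)<\infty$. So $f_n/(1+e_n^+)$ is pointwise bounded, and $\|f_n\|\le M(1+e_n^+)$ for some $M$.

For large $n$ we also have $e_n\le1+\|f_n\|\|w_n-x\|$. It follows that $(f_n)$ is bounded, and then that $\limsup e_n\le0$. Along a subsequence, $f_n\rightharpoonup f$ and $e_n\to e\le0$. Now (3) gives

$$\limsup_{s\downarrow0}\big(\langle f,v\rangle-e/s\big)\le\sigma_F(x,v),\quad\forall v\in X.$$

Hence $e=0$ and, by separation, $f\in F(x)$. $\square$

**Proposition 7.** *Let $F$ have (P), let $D\subset\Omega$ be nonempty, bounded, closed, and convex, and let $g:D\to X^*$ be strongly continuous. Then $S(F+g,D)\ne\emptyset$.*

*Proof.* Lemma 6 with $w_n=x_n$ shows that $x\mapsto\sigma_{F+g}(x,w-x)$ is norm upper semicontinuous. For finite nonempty $A\subset D$, the sets

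$$G(w)=\{x\in\operatorname{co}A:\sigma_{F+g}(x,w-x)\ge0\},\quad w\in A,$$

are therefore closed. They satisfy the covering condition of Lemma 3(i), because $\sigma_{F+g}(x,\cdot)$ is sublinear. Let $x_A$ be a common point.

Order the sets $A$ by inclusion, and take a subnet $x_i\rightharpoonup x\in D$ along which $\|x_i-x\|$ converges. Let $v\in D-x$ and $0<s\le1$. Eventually $x+sv$ belongs to the index set, and then

$$\sigma_F(x_i,x+sv-x_i)\ge-\langle g(x_i),x+sv-x_i\rangle\to-s\langle g(x),v\rangle.$$

By (3), $\sigma_{F+g}(x,v)\ge0$ for all $v\in D-x$. Lemma 3(ii) shows that $x\in S(F+g,D)$. $\square$

## 3. Solvability of Perturbed Generalized Variational Inequalities

Section 3.1 treats small perturbations of the set, inward or outward. Section 3.2 treats enlargements of any size. Section 3.3 shows that the assumptions on $U$ are sharp.

We use three coercivity conditions. In the first two, $r>0$ is such that $K_r\ne\emptyset$.

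$$\forall x\in K\setminus K_r\ \ \exists y\in K_r:\quad\sigma_F(x,y-x)\le0;\tag{5}$$

$$\forall x\in K\setminus K_r\ \ \exists y\in K_r:\quad\sigma_F(x,y-x)<0;\tag{6}$$

$$K_\infty\cap F(K)^-=\{0\}.\tag{7}$$

Condition (6) is condition (14) of [2], and (7) is the recession condition used for pseudomonotone mappings in [5, 16].

We shall also use a standard localization fact. If $D\subset L$ are convex and $D$ is a relative neighborhood in $L$ of a solution $x$ on $D$, then $x$ is a solution on $L$.

### 3.1. Nonlinear Perturbation of the Mapping and Small Perturbation of the Set

**Theorem 8.** *Let $F$ have (P), let (5) hold, and let $q\in\operatorname{int}(\operatorname{barr}K)$. There is $R>0$ such that, for each $\varepsilon_0>0$, some $\delta>0$ has the following property:*

$$S(F-\varepsilon q+g,L)\cap\mathbb B(0,R)\ne\emptyset$$

*whenever $\varepsilon\ge\varepsilon_0$, the set $L\subset\Omega$ is closed and convex with*

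$$K_R\subset L+\delta\overline{\mathbb B},\qquad L_R\subset K+\delta\overline{\mathbb B},$$

*and $g:L\to X^*$ is strongly continuous with $\|g\|\le\delta$ on $L_R$. If (6) holds, one may take $\varepsilon_0=0$.*

*Proof.* Take $\ell,\alpha,\beta$ from Lemma 2, and put

$$c=r\|q\|+1,\qquad R=2+\frac{c+\beta+\|q\|}{\alpha}.$$

Then $\ell\le c-1$ on $K_r$, and every $x\in K+\overline{\mathbb B}$ with $\ell(x)\le c$ satisfies $\|x\|\le R-1$.

For small $\delta\le1$, the set $D=\{x\in L_R:\ell(x)\le c\}$ is nonempty and lies in $(R-1)\overline{\mathbb B}$. Proposition 7 gives a solution $x$ of the perturbed problem on $D$. If $\ell(x)<c$, it is a solution on $L$.

Suppose that no $\delta$ works. Then there are $\delta_n\to0$, corresponding data $\varepsilon_n,L_n,g_n,D_n$, and solutions $x_n\in D_n$ with $\ell(x_n)=c$. For suitable $f_n\in F(x_n)$,

$$\langle f_n,w-x_n\rangle\ge\varepsilon_0(c-\ell(w))-2R\delta_n,\quad\forall w\in D_n.\tag{8}$$

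We may assume that $x_n\rightharpoonup x$. Then $x\in K$ and $\ell(x)=c$, so $x\notin K_r$.

Each $w\in K$ with $\ell(w)<c$ satisfies $\operatorname{dist}(w,D_n)\to0$. The same holds for $x$, which is a norm limit of such points. Choose $w_n\in D_n$ with $w_n\to x$. By (8) and Lemma 6, along a subsequence $f_n\rightharpoonup f\in F(x)$ and $\langle f_n,x_n-x\rangle\to0$.

For $y\in K_r$, insert into (8) points of $D_n$ converging to $y$. We obtain $\langle f,y-x\rangle\ge\varepsilon_0$ for all $y\in K_r$. This contradicts (5) if $\varepsilon_0>0$, and (6) if $\varepsilon_0=0$. $\square$

**Remark 9.** Theorem 6 of [2] concerns mappings satisfying (H4) and (6), with $\varepsilon=0$, $L=K+\theta\overline{\mathbb B}$, and $g$ monotone. Theorem 8 allows sums of the four classes in Proposition 5, more general sets $L$, and nonmonotone $g$.

The hypothesis $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$ is absent from that theorem, but it cannot simply be omitted. Take $X=K=\ell^2$ and $F(x)=(n^{-1}\arctan x_n)_n$. This mapping is weak-to-norm continuous and satisfies (6) with $y=0$. Yet for the constant mapping $g=(\eta n^{-2/3})_n$, the sum $F+g$ has no zero for any $\eta>0$.

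The bound on all solutions asserted there also fails. For $K=[0,\infty)$, $F(x)=e^{-x}$, and $g=-\eta$ with $0<\eta<1$, the point $\log(1/\eta)$ is a solution.

### 3.2. Directional Perturbation of the Mapping and Enlargement of the Set

**Lemma 10.** *If $F$ has (P), then (6) implies (7).*

*Proof.* Let $0\ne d\in K_\infty\cap F(K)^-$, scaled so that $\|d\|>2r$. Then $K_r+d\subset K\setminus K_r$. By Proposition 7 there are $x\in K_r+d$ and $f\in F(x)$ with $\langle f,y+d-x\rangle\ge0$ for all $y\in K_r$. Since $\langle f,d\rangle\le0$, we get $\langle f,y-x\rangle\ge0$ on $K_r$, contrary to (6). $\square$

**Theorem 11.** *Let $F$ satisfy (H1), (H2), or (H3), or more generally let $F$ be quasimonotone with (P). Assume (7). For every $q\in\operatorname{int}(\operatorname{barr}K)$ there are $\delta,C>0$ such that*

$$\emptyset\ne S(F-\varepsilon q+g,L)\subset\mathbb B\big(0,C(1+t)\big)\tag{9}$$

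*for all $\varepsilon>0$, all $t\ge0$, every closed convex $L$ with*

$$K\subset L\subset\Omega\cap(K+t\overline{\mathbb B}),$$

*and every strongly continuous $g:L\to X^*$ such that $\|g(x)\|\le\delta\varepsilon$ whenever $\|x\|\ge t$.*

*For $L=K$, condition (7) may be replaced by (5).*

*Proof.* Take $\ell,\alpha,\beta$ from Lemma 2 and put $\delta=\alpha/2$.

(1) We claim that there is $C$ such that, for all data as above, $\|x\|<C(1+t)$ whenever $x\in L$ and $f\in F(x)$ satisfy

$$\langle f-\varepsilon q+g(x),w-x\rangle\ge0\quad\text{for all }w\in K\text{ with }\|w\|\le\|x\|.\tag{10}$$

Otherwise there are data $\varepsilon_n,t_n,L_n,g_n$ and pairs $x_n,f_n$ satisfying (10) with $\|x_n\|\ge n(1+t_n)$. Choose $k_n\in K$ with $\|x_n-k_n\|\le t_n$. Along a subsequence, $x_n/\|x_n\|$ and $k_n/\|x_n\|$ have a common weak limit $d$. Since $K$ is convex and weakly closed, $d\in K_\infty$. Lemma 2 gives $\ell(d)\ge\alpha$, so $d\ne0$.

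For $w$ in a fixed bounded subset of $K$ and large $n$, (10) yields

$$\frac{\langle f_n,w-x_n\rangle}{\varepsilon_n\|x_n\|}\ge\frac{\ell(x_n)-\ell(w)-\delta\|x_n-w\|}{\|x_n\|}\longrightarrow\ell(d)-\delta\ge\frac\alpha2,\tag{11}$$

and the convergence is uniform in $w$.

Fix $w\in K$ and $w^*\in F(w)$. By (11) and quasimonotonicity, $\langle w^*,w-x_n\rangle\ge0$ for large $n$. Dividing by $\|x_n\|$ gives $\langle w^*,d\rangle\le0$. Thus $d\in F(K)^-$, contrary to (7).

If instead $L_n=K$ and (5) holds, then (11) gives $\langle f_n,w-x_n\rangle>0$ for all $w\in K_r$ and large $n$, contrary to (5). The claim is proved.

(2) Enlarge $C$ so that $K_C\ne\emptyset$. Proposition 7 gives a solution $x$ of the perturbed problem on $L\cap C(1+t)\overline{\mathbb B}$. It satisfies (10), so $\|x\|<C(1+t)$, and hence it is a solution on $L$. Every solution on $L$ also satisfies (10). This proves (9). $\square$

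**Remark 12.** Theorem 11 covers the directional enlargements $K-td$, where $d\in K_\infty\cap\overline{\mathbb B}$, and $K-t(K_\infty\cap\overline{\mathbb B})$, as well as $K+t\overline{\mathbb B}$, whenever these lie in $\Omega$. Compared with the conclusion of [2, Theorem 9], $\varepsilon$ need not be small, the radius $1/\varepsilon$ is replaced by one independent of $\varepsilon$, and a nonlinear term is allowed. The perturbed mapping need not be quasimonotone.

The proof uses (P) and the openness of $\Omega$ only to solve problems on bounded sets. By [7], such problems are solvable for every upper hemicontinuous quasimonotone mapping. So (9) with $g=0$ also holds on any convex $\Omega$ if (7) holds, $F$ is upper hemicontinuous, and both $F$ and $F-\varepsilon q$ are quasimonotone.

We have not kept the literal hypotheses of [2, Theorem 9]. Its coercivity condition requires, for each $x\in K\setminus K_r$, some $y\in K_r$ and $y^*\in F(y)\cap\operatorname{barr}K$ with $\langle y^*,y-x\rangle<0$. Stability is used in [2, Proposition 5(iv)] for all translates, which by (2) means that $F$ is monotone. If $x_0\in S(F,K_r)$ and $d\in K_\infty$, then

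$$\langle y^*,y-(x_0+d)\rangle\ge0$$

for all such $y,y^*$. So the condition cannot hold when $K_\infty\ne\{0\}$. When $K_\infty=\{0\}$, the perturbed set $K-t(K_\infty\setminus\{0\})$ used there is empty. If the restriction $y^*\in\operatorname{barr}K$ is deleted, the condition implies (6) for monotone $F$, and hence (7).

Finally, take $K=[0,\infty)$, $F\equiv1$, and $q=-1$. The solution on $[-t,\infty)$ is $-t$, so the linear growth in (9) is optimal. There is no solution on $K-(K_\infty\setminus\{0\})=\mathbb R$, so unbounded enlargements cannot be admitted in general.

**Example 13.** Hypotheses (H1) and (H3) do not imply monotonicity. Let $H\neq\{0\}$ be a Hilbert space, $X=\mathbb R\times H$, $\Omega=\mathbb R\times\{\|z\|<1\}$, and

$$F(s,z)=(3+\sin s,\ z).$$

This mapping is not monotone. If $\langle F(y)-F(x),v\rangle<0$ for $v=y-x=(v_1,v_2)$, then $\|v_2\|<|v_1|$. For $\|u\|\le1/2$, both $\langle F(x)-u,v\rangle$ and $\langle F(y)-u,v\rangle$ then have the sign of $v_1$. So (2) is excluded, and $F$ is $\frac12\overline{\mathbb B}$-stable. Theorem 11 applies to $K=[0,\infty)\times\{\|z\|\le1/2\}$ and every $q$ with negative first coordinate.

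### 3.3. The Sets of Translates That Guarantee Solvability

**Theorem 14.** *Let $X$ be infinite dimensional and let $U\subset X^*$. The following are equivalent.*

*(i) The conclusion of Theorem 11 holds for all $\Omega$, $K$, and single-valued hemicontinuous $U$-stable $F$ satisfying (7).*

*(ii) For every Lipschitz $U$-stable $F:X\to X^*$, every nonempty bounded closed convex $K$, and every $q\in X^*$, we have $S(F-\varepsilon q,K)\ne\emptyset$ for all sufficiently small $\varepsilon>0$.*

*(iii) $U$ contains two linearly independent vectors or is a dense subset of a one-dimensional subspace.*

*Proof.* Theorem 11 gives (iii)$\Rightarrow$(i). For bounded $K$ we have $K_\infty=\{0\}$ and $\operatorname{barr}K=X^*$, so (i)$\Rightarrow$(ii). Suppose that (iii) fails. We construct an example that is solvable for at most countably many $\varepsilon\in(0,1)$.

(1) *The mapping.* There are $a\ne0$ and $\gamma>1$ such that $U\subset\mathbb Ra$ and $U\cap[1,\gamma]a=\emptyset$. Choose $q$ linearly independent of $a$, and $b,e\in X$ with

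$$\langle q,b\rangle=\langle a,e\rangle=1,\qquad\langle q,e\rangle=\langle a,b\rangle=0.$$

Then $Px=x-\langle q,x\rangle b-\langle a,x\rangle e$ projects $X$ onto $Z=\ker q\cap\ker a$. Put

$$\lambda(x)=\min\{\gamma,\max\{1,\|Px\|\}\},\qquad F(x)=\lambda(x)a.$$

This mapping is Lipschitz. If $\tau a\in U\cup\{0\}$, then $\lambda-\tau$ has a constant nonzero sign, so $F-\tau a$ is quasimonotone.

(2) *The set.* Since $Z$ is reflexive and infinite dimensional, it contains unit vectors $z_n\rightharpoonup0$. Changing signs successively, we arrange that $\|z_n+z_{n+1}\|\ge1$. For $0\le\theta\le1$,

$$\|(1-\theta)z_n+\theta z_{n+1}\|\ge\max\{|1-2\theta|,\ \tfrac12-|1-2\theta|\}\ge\tfrac14.$$

Normalizing the polygonal path through the $z_n$ therefore gives a norm continuous $\psi:[1,\infty)\to Z$ with $\|\psi\|=1$ and $\psi(\tau)\rightharpoonup0$ as $\tau\to\infty$.

Let $s_k=\gamma^{-k}$ for $k\ge0$, and let $N=\{0\}\cup\{s_k:k\ge0\}$. Define $z=0$ on $N$ and

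$$z(s)=\frac{s_k}{s}\,\psi\Big(\frac1{\operatorname{dist}(s,N)}\Big),\quad s_{k+1}<s<s_k.$$

The curve $\Gamma(s)=sb+\frac12s^2e+z(s)$ is bounded and weakly continuous on $[0,1]$, and

$$\lambda(\Gamma(s))=s_k/s,\quad s_{k+1}<s\le s_k.\tag{12}$$

Let $K$ be the closed convex hull of the weakly compact set $\Gamma([0,1])$.

(3) *The solutions.* Let $0<\varepsilon<1$ and $x\in S(F-\varepsilon q,K)$. Put $m=\varepsilon/\lambda(x)\in(0,1)$. Then $x$ maximizes $mq-a$ over $K$.

The maximizers form a weakly compact face of $K$. Its extreme points are extreme in $K$, so they lie in $\Gamma([0,1])$ by Milman's theorem. The function

$$\langle mq-a,\Gamma(s)\rangle=ms-\tfrac12s^2$$

has the unique maximizer $s=m$. By the Krein–Milman theorem the face is $\{\Gamma(m)\}$. Thus $x=\Gamma(m)$, and (12) gives $\varepsilon=m\lambda(\Gamma(m))=s_k$ for some $k$. Hence (ii) fails. $\square$

For set-valued mappings the answer is different.

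**Theorem 15.** *Let $X$ be an infinite dimensional Hilbert space and let $U\subset X^*=X$ be absolutely convex. The following are equivalent.*

*(i) The conclusion of Theorem 11 holds for all $\Omega$, $K$, and upper demicontinuous $U$-stable $F$ satisfying (7).*

*(ii) $S(F-q,K)\ne\emptyset$ for every upper demicontinuous $U$-stable $F:X\to2^X$, every nonempty bounded closed convex $K$, and every $q\in X$.*

*(iii) $U$ is unbounded or essentially norming.*

*Moreover, (ii) fails for every bounded set $U$ that is not essentially norming, whether or not it is absolutely convex.*

*Proof.* As before, (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Let $U$ be bounded and not essentially norming.

(1) *A weaker norm.* Choose inductively an orthonormal sequence $e_0,e_1,\dots$ with $p_U(e_n)\le4^{-n}$ for $n\ge1$. Let $T$ be the bounded, self-adjoint, injective operator with $Te_n=2^{-n}e_n$ for $n\ge0$, equal to the identity on $\{e_n:n\ge0\}^\perp$. With $M=4(1+\sup_{u\in U\cup\{0\}}\|u\|)$, expansion along the $e_n$ gives

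$$p_U(v)\le\tfrac M4\|Tv\|,\quad\forall v\in X.\tag{13}$$

Define unit vectors $\zeta(s)\perp e_0$, for $s>0$, by $\zeta(s)=e_1$ when $s\ge1/2$ and

$$\zeta(2^{-n-\theta})=\cos\frac{\pi\theta}2\,e_n+\sin\frac{\pi\theta}2\,e_{n+1},\quad n\ge1,\ 0\le\theta\le1.$$

Then

$$\|T\zeta(s)\|\le2s,\qquad\|T^{-1}\zeta(s)\|\le\frac2{\min\{s,1\}},\qquad\|\zeta(s)-\zeta(s')\|\le\frac{5|s-s'|}{\max\{s,s'\}}.\tag{14}$$

For the last estimate, use the bound $\frac\pi2|\log_2(s/s')|$ when $1/2\le s/s'\le2$, and the bound $2$ otherwise.

(2) *The mapping.* Let $\eta=1/28$. For $y\ne0$ write $\hat y=y/\|y\|$ and $\zeta=\zeta(\|y\|)$, and put

$$E(y)=\eta\big(\langle\hat y,\zeta\rangle e_0-\langle\hat y,e_0\rangle\zeta\big).$$

For $\xi\perp e_0$, the skew operator $w\mapsto\langle w,\xi\rangle e_0-\langle w,e_0\rangle\xi$ is linear in $\xi$ and has norm $\|\xi\|$. Also $\|\hat y-\hat y'\|\le2\|y-y'\|/\max\{\|y\|,\|y'\|\}$. Together with (14), these facts give

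$$\langle E(y),y\rangle=0,\qquad\|E(y)\|\le\eta,\qquad\|E(y)-E(y')\|\le\frac{\|y-y'\|}{4\max\{\|y\|,\|y'\|\}}.\tag{15}$$

Define

$$F(x)=MT\big(\hat y+E(y)\big)\quad(x\ne0,\ y=Tx),\qquad F(0)=M\{w:\|w\|\le2,\ \langle w,e_0\rangle\le1\}.$$

The mapping is norm continuous away from $0$. For $x\ne0$ we have $\|F(x)\|\le2M$, and (14) gives

$$\frac{\langle F(x),e_0\rangle}M=\langle\hat y,e_0\rangle+\eta\frac{\langle x,T\zeta\rangle}{\|y\|}\le1+2\eta\|x\|.$$

Thus $\operatorname{dist}(F(x),F(0))\le2\eta M\|x\|$. Since $F(0)$ is weakly compact, $F$ is upper demicontinuous at $0$ as well.

(3) *Stability.* Let $u\in U\cup\{0\}$. By (13) and (15), $\langle F(x)-u,x\rangle\ge\frac34M\|Tx\|>0$ for $x\ne0$. This excludes (2) when one of the two points is $0$.

Suppose that (2) holds at distinct nonzero points $x,x'$. Write $y=Tx$ and $y'=Tx'=y+\rho h$, where $\rho>0$ and $\|h\|=1$. Put $m=\max\{\|y\|,\|y'\|\}$. By (13), for some $\tau$ with $|\tau|\le1/4$,

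$$\langle\hat y'+E(y'),h\rangle<\tau<\langle\hat y+E(y),h\rangle.\tag{16}$$

Since $y\mapsto\hat y$ is monotone and $\|E\|\le\eta$, it follows that

$$-\tfrac12<\langle\hat y,h\rangle\le\langle\hat y',h\rangle<\tfrac12.$$

In particular, the line $y+\mathbb Rh$ misses $0$. The function $c(\theta)=\langle y+\theta h,h\rangle/\|y+\theta h\|$ satisfies

$$c'(\theta)=\frac{1-c(\theta)^2}{\|y+\theta h\|}\ge0.$$

So $|c|<1/2$ on $[0,\rho]$, and $c(\rho)-c(0)\ge3\rho/(4m)$. But (15) and (16) give $c(\rho)-c(0)<\rho/(4m)$. This contradiction shows that $F$ is $U$-stable.

(4) *An unsolvable problem.* Write $x=x_0e_0+x_\perp$ with $x_\perp\perp e_0$, and put

$$K=\{x:|x_0|\le1,\ \|x_\perp\|\le1\},\qquad q=M\mu e_0,\qquad1<\mu<\sqrt{1+\eta^2}.$$

The origin is interior to $K$ and $q\notin F(0)$, so $0$ is not a solution.

Suppose that $x\ne0$ is a solution, and put $s=\|Tx\|$ and $\zeta=\zeta(s)$. Varying only $x_\perp$ gives $F(x)_\perp=-M\nu x_\perp$, where $\nu\ge0$ and $\nu=0$ unless $\|x_\perp\|=1$. This equation reads

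$$(T^2+\nu sI)x_\perp=\eta x_0T\zeta.$$

Since $T$ is positive and diagonal and $|x_0|\le\min\{s,1\}$, (14) yields

$$\|x_\perp\|\le\eta|x_0|\,\|T^{-1}\zeta\|\le2\eta<1.$$

Hence $\nu=0$ and $Tx_\perp=\eta x_0\zeta$. It follows that $x_0\ne0$, $s=|x_0|\sqrt{1+\eta^2}$, and

$$\langle F(x)-q,e_0\rangle=M\big(\operatorname{sgn}(x_0)\sqrt{1+\eta^2}-\mu\big).$$

This number has the sign of $x_0$. The test point $x_\perp\in K$ therefore gives $\langle F(x)-q,x_\perp-x\rangle<0$, a contradiction. $\square$

**Remark 16.** Taking $U=\{0\}$ in Theorem 14 shows that quasimonotonicity alone does not suffice in any infinite dimensional reflexive space, even for Lipschitz mappings on bounded sets. A compact subset of an infinite dimensional Hilbert space is never essentially norming, because $p_U$ tends to zero along orthonormal sequences. Theorem 15 therefore shows that single-valuedness cannot be removed from (H1).

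## 4. Conclusions

Solvability under simultaneous perturbation of the mapping and the set does not require the perturbed mapping to be quasimonotone. On an open convex domain, and under the recession and barrier cone conditions above, three noncollinear quasimonotone translates suffice for single-valued hemicontinuous mappings. Any ball of translates suffices for upper demicontinuous set-valued mappings.

The single-valued classification is complete in every infinite dimensional reflexive space. The set-valued classification is complete for absolutely convex sets in infinite dimensional Hilbert spaces. We have not determined the exact set-valued criterion for arbitrary $U$, or outside Hilbert spaces.

## References

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I, Springer, New York, 2003.

[2] X.-P. Luo, "Solvability of some perturbed generalized variational inequalities in reflexive Banach spaces," research article, Hindawi, published 3 June 2018.

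[3] F. Li and Y. He, "Solvability of a perturbed variational inequality," *Pacific Journal of Optimization*, vol. 10, pp. 105–111, 2014.

[4] Z. Li and S. Sun, "Solvability of a perturbed variational inequality," *Acta Mathematica Scientia, Series A*, vol. 36, pp. 473–480, 2016.

[5] Y. He, "Stable pseudomonotone variational inequality in reflexive Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 330, pp. 352–363, 2007.

[6] J. Fan and R. Zhong, "Stability analysis for variational inequality in reflexive Banach spaces," *Nonlinear Analysis*, vol. 69, pp. 2566–2574, 2008.

[7] D. Aussel and N. Hadjisavvas, "On quasimonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 121, pp. 445–450, 2004.

[8] N. Hadjisavvas, "Translations of quasimonotone maps and monotonicity," *Applied Mathematics Letters*, vol. 19, pp. 913–915, 2006.

[9] A. P. Farajzadeh, A. Karamian, and S. Plubtieng, "On the translations of quasimonotone maps and monotonicity," *Journal of Inequalities and Applications*, vol. 2012, article 192, 2012.

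[10] P. T. An, "Stability of generalized monotone maps with respect to their characterizations," *Optimization*, vol. 55, pp. 289–299, 2006.

[11] Y. Zhang and Y. He, "On stably quasimonotone hemivariational inequalities," *Nonlinear Analysis*, vol. 74, no. 10, 2011.

[12] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[13] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[14] H. Brezis, "Équations et inéquations non linéaires dans les espaces vectoriels en dualité," *Annales de l'Institut Fourier*, vol. 18, pp. 115–175, 1968.

[15] F. E. Browder and P. Hess, "Nonlinear mappings of monotone type in Banach spaces," *Journal of Functional Analysis*, vol. 11, pp. 251–294, 1972.

[16] J.-P. Crouzeix, "Pseudomonotone variational inequality problems: existence of solutions," *Mathematical Programming*, vol. 78, pp. 305–314, 1997.
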